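\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Core}{Core}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\GS}{\mathsf{GS}}
\newcommand{\PGS}{\mathsf{PGS}}
\newcommand{\AON}{\mathsf{AON}}

\title{\bf A Maximal Domain for Lorenz Dominance\\ in Combinatorial Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The core of a combinatorial auction is known to contain a Lorenz-dominant vector when all valuations satisfy gross substitutes. We determine how far this condition can be relaxed for one buyer. A valuation guarantees a Lorenz-dominant vector against all gross-substitutes rivals if and only if it satisfies gross substitutes on every proper subset of the goods. For any other valuation, and any two inequivalent welfare functions that are differentiable and strictly concave, there are unit-demand rivals against whom the two select different core vectors. We compute the Lorenz-dominant vector when one buyer satisfies the weaker condition and each of the others either satisfies gross substitutes or values only the whole lot. With at least three goods and four buyers this domain is maximal: the guarantee is lost if any buyer is allowed one more valuation.
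\end{abstract}
\noindent\textsc{Keywords:} Combinatorial auctions; Lorenz dominance; core; gross substitutes; maximal domain.

\section{Introduction}\label{sec:intro}

A seller offers three licences, $a$, $b$ and $c$, to the four buyers in Table~\ref{tab:intro}. Three of them can use only one licence. The remaining buyer needs $a$ and $b$ together.

\begin{table}[!htb]
\centering
\caption{An auction with one pair of complements}\label{tab:intro}
\smallskip
\begin{tabular}{cllc}
\toprule
Buyer & Demand & Values & Licence received\\
\midrule
0 & A package & 12 for $\{a,b\}$ & none\\
1 & One licence & 10 for $a$, 12 for $c$ & $a$\\
2 & One licence & 10 for $b$ & $b$\\
3 & One licence & 10 for $a$, 12 for $c$ & $c$\\
\bottomrule
\end{tabular}
\end{table}

\noindent The efficient allocation creates a surplus of 32. In a stable (core) outcome buyer 0 gets nothing. Buyers 1 and 2 together get at most 8, because the seller could create 24 with buyers 0 and 3. For the same reason, buyers 2 and 3 together get at most 8. Stability imposes nothing else. Which division among the seller and the three winners is the fairest? The max--min criterion selects $(20,4,4,4)$. Minimising the variance selects $(16,8,0,8)$. Nash welfare selects about $(18.9,5.1,2.9,5.1)$. Now suppose instead that buyer 0 needs all three licences and values them at 23. The only constraint is then that the winners get at most 9 in total, and all three criteria select $(23,3,3,3)$.

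What separates the two auctions? \citet{maniyar2026} proves that the core contains a Lorenz-dominant vector, which is optimal for every concave welfare function at once, whenever the Vickrey--Clarke--Groves (VCG) outcome is stable. In particular, such a vector exists if every buyer's valuation satisfies gross substitutes. That result covers neither auction above: VCG raises 8 in the first and 5 in the second, and buyer 0 would pay more in both. The same paper shows by example that existence can go either way when VCG is unstable. It leaves open which valuations are responsible, and whether a planner who wants to reconcile only a few welfare criteria could admit more of them. We answer both questions for a buyer who faces gross-substitutes rivals.

\paragraph{First contribution.} Suppose that one buyer's valuation satisfies gross substitutes on every \emph{proper} subset of the goods. She may, for instance, attach an arbitrary premium to owning the whole lot. Suppose that each of her rivals either satisfies gross substitutes or values nothing but the whole lot. Then the core contains a Lorenz-dominant vector, given by a formula with three payoff levels (Theorem~\ref{thm:existence}). The VCG outcome need not be stable on this domain.

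\paragraph{Second contribution.} This extension cannot be pushed further, in two senses. First, weakening the conclusion does not help. Take any valuation that violates gross substitutes on a proper subset of the goods, and any two inequivalent welfare functions that are differentiable and strictly concave. We construct unit-demand rivals, on the same goods, against whom the two functions select different core vectors (Theorem~\ref{thm:impossibility}). So for each valuation, either all these criteria always agree against gross-substitutes rivals, or no two inequivalent ones do. Second, with at least three goods and four buyers, the domain of Theorem~\ref{thm:existence} is maximal. Admitting a single further valuation for a single buyer destroys the existence guarantee (Theorem~\ref{thm:maximal}).

\paragraph{When is gross substitutes itself the boundary?} Every exception above involves all the goods on sale, and disappears when the seller adds a good that the buyer does not want. Consider a class of valuations that contains the single-good valuations and is closed under renaming goods and adding worthless ones. Two inequivalent criteria agree in all auctions from such a class if and only if every valuation in it satisfies gross substitutes (Corollary~\ref{cor:classes}).

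\paragraph{Organisation.} Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:model} fixes the model. Section~\ref{sec:existence} states the existence result. Section~\ref{sec:limits} states the converses and explains the construction behind them. Appendices~\ref{app:existence}, \ref{app:impossibility} and~\ref{app:maximal} prove the three theorems.

\section{Related literature}\label{sec:lit}

\noindent\textbf{Fair core outcomes in auctions.} The closest paper is \citet{maniyar2026}. We adopt its model, including its treatment of the seller as a party to the fairness comparison. Its Example~3 is an auction without a Lorenz-dominant vector, in which two buyers with complementarities produce two overlapping constraints on pairs of winners. Our negative results use the same pattern of constraints. We show that this pattern can be produced from any one valuation outside our class, and with enough freedom to separate any two inequivalent criteria. Other work fixes a single rule for choosing from the core, such as minimum revenue \citep{day2008} or leximin over the buyers \citep{cheng2023}.

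\medskip\noindent\textbf{Maximal domains.} Gross substitutes \citep{kelso1982} is a maximal domain for the existence of Walrasian equilibrium \citep{gul1999,yang2015}. With at least four buyers, it is also the largest domain containing the additive valuations on which the VCG outcome is always stable \citep{ausubel2002}. We borrow from this literature the idea of using simple rivals as reserve prices that expose a complementarity. Those theorems do not settle our question, since an unstable VCG outcome is compatible with Lorenz dominance. Indeed, for a fixed set of goods our boundary is different.

\medskip\noindent\textbf{Existence of Lorenz-dominant vectors.} The core of a convex game, or equivalently a base polyhedron, contains a Lorenz-dominant vector \citep{dutta1989,tamir1995}; see also \citet{fujishige1980}. \citet{babaioff2019} obtain a result of this type for sharing a submodular welfare function. Once we have shown that the relevant core constraints are nested, existence is an instance of this theory, so the work in Theorem~\ref{thm:existence} lies in proving nestedness. Conversely, \citet{schoot2022} characterises base polyhedra among compact convex sets by the existence of a least majorised element in every translate. That converse concerns abstract feasible sets and agreement of all criteria. Ours concerns an individual valuation and needs agreement of only two. Its last step is the classical argument that a quasi-arithmetic mean determines its generator up to an affine map \citep[Chapter~III]{hardy1952}.

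\section{The combinatorial auction model}\label{sec:model}

\subsection{Valuations and the core}

A seller $s$ owns a finite set $G$ of goods, which are worth nothing to her. The finite set of buyers is $B$, and $N=B\cup\{s\}$. Buyer $i$ has quasilinear preferences and a \emph{valuation} $v_i:2^G\to\R_+$, which is monotone with $v_i(\varnothing)=0$. We write $A+g$ for $A\cup\{g\}$, $A-g$ for $A\setminus\{g\}$, and $x(T)$ for $\sum_{j\in T}x_j$. Inside a function we often omit braces, as in $v(ab)$.

For $J\subseteq B$, let $U(J)$ be the largest total value obtainable by giving disjoint bundles to the buyers in $J$. Put $W=U(B)$, and call an allocation \emph{efficient} if it attains $W$. The marginal contribution of $T\subseteq B$ is
\[
m_T=W-U(B\setminus T).
\]
It is nondecreasing in $T$, and we write $m_i$ for $m_{\{i\}}$. The coalition $J+s$ is worth $U(J)$ and a coalition without the seller is worth zero. The core of this game is
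\begin{equation}\label{eq:core}
\Core=\bigl\{x\in\R^N_+ : x(N)=W,\ \ x(T)\le m_T\text{ for every }T\subseteq B\bigr\}.
\end{equation}
Call buyer $i$ \emph{essential} if $m_i>0$, and let $H$ be the set of essential buyers. An essential buyer receives a bundle of positive value in every efficient allocation. All other buyers get zero throughout the core. Given this, it suffices to impose the inequalities in \eqref{eq:core} for $T\subseteq H$.

\subsection{Lorenz dominance and welfare criteria}

Let $x,y\in\R_+^N$ have equal totals. We write $x\succeq_L y$ if, for each $k$, the $k$ smallest coordinates of $x$ sum to at least as much as the $k$ smallest coordinates of $y$. A \emph{Lorenz-dominant vector} (LDV) is a core vector $x$ with $x\succeq_L y$ for all $y\in\Core$.

\begin{fact}[\citealp{hardy1952}]\label{fact:hlp}
For $x,y\in\R_+^N$ with equal totals, the following are equivalent: (i) $x\succeq_L y$; (ii) $\sum_j\min\{\tau,x_j\}\ge\sum_j\min\{\tau,y_j\}$ for all $\tau\ge0$; (iii) $\sum_j u(x_j)\ge\sum_j u(y_j)$ for all continuous concave $u:\R_+\to\R$.
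\end{fact}

\begin{definition}
A \emph{criterion} is a differentiable, strictly concave function $u:(0,\infty)\to\R$, extended to $0$ by its limit, which may be $-\infty$. It \emph{selects} the core vector that maximises $\sum_{j\in H+s}u(x_j)$. Criteria $u$ and $\hat u$ are \emph{equivalent} if $\hat u-\gamma u$ is affine for some $\gamma>0$.
\end{definition}

Inessential buyers are left out of the sum so that Nash welfare, $u=\log$, is covered. The selected vector exists and is unique. This is trivial if $W=0$. If $W>0$, giving a small amount to every essential buyer yields a core vector with a finite objective, and the objective is upper semicontinuous and strictly concave.

Equivalent criteria select the same vector, because the total is fixed. An LDV is selected by every criterion: apply Fact~\ref{fact:hlp} to $u(\cdot+\delta)$, cancel the terms of the inessential buyers, and let $\delta\to0$. In particular, there is at most one LDV.

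\subsection{Gross substitutes}

A valuation $v$ satisfies \emph{gross substitutes} if, whenever $A$ maximises $v(A)-p(A)$ and some prices rise, some bundle that is optimal at the new prices contains every good of $A$ whose price is unchanged. We denote this class by $\GS$. It contains the additive valuations and the \emph{unit-demand} valuations, under which a bundle is worth as much as its best good. The \emph{merger} of two valuations is
\[
(v\oplus v')(A)=\max_{E\subseteq A}\,\{v(A\setminus E)+v'(E)\}.
\]
For a bundle $S$ and distinct goods $a,b$, respectively $a,b,e$, outside $S$, consider the inequalities
\begin{align}
v(S+a+b)+v(S)&\le v(S+a)+v(S+b),\tag{P}\label{eq:P}\\
v(S+a+b)+v(S+e)&\le\max\{v(S+a+e)+v(S+b),\ v(S+b+e)+v(S+a)\}.\tag{T}\label{eq:T}
\end{align}

\begin{fact}\label{fact:gs}
Let $v$ and $v'$ be valuations.
\begin{enumerate}[label=(\alph*)]
\item $v\in\GS$ if and only if all instances of \eqref{eq:P} and \eqref{eq:T} hold. In particular, every $v\in\GS$ is submodular.
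\item If $v,v'\in\GS$, then $v\oplus v'\in\GS$.
\item Let $k\ge0$ be an integer. If \eqref{eq:P} and \eqref{eq:T} hold whenever $|S|+2\le k$, then the valuation $A\mapsto\max\{v(A'):A'\subseteq A,\ |A'|\le k\}$ belongs to $\GS$.
\item If $v\in\GS$ and $|A|<|A'|$, then $v(A)+v(A')\le v(A+h)+v(A'-h)$ for some $h\in A'\setminus A$.
\item If all buyers have valuations in $\GS$ and $X$ is an efficient allocation that assigns every good, then there is $p\in\R^G$ such that each $X_i$ maximises $v_i(A)-p(A)$.
\end{enumerate}
\end{fact}

Gross substitutes is equivalent to M$^\natural$-concavity \citep{fujishige2003}. Part (a) is due to \citet{reijnierse2002}. For (b) and (d), see Section~6 and Remark~3.3 of \citet{murota2016}. For (c), Theorem~3.3 of that survey shows that the function equal to $v$ on bundles of at most $k$ goods, and to $-\infty$ elsewhere, is M$^\natural$-concave. The valuation in (c) is its merger with the zero valuation, and mergers preserve M$^\natural$-concavity. Part (e) is from \citet{kelso1982} and \citet{gul1999}.

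\section{Fairness beyond Gross Substitutes}\label{sec:existence}

\begin{definition}
A valuation satisfies \emph{gross substitutes on proper subsets} if, for every good $g$, its restriction to the subsets of $G-g$ satisfies gross substitutes. We denote this class by $\PGS$. A valuation is \emph{all-or-nothing} if it is zero on every bundle other than $G$. We denote this class by $\AON$.
\end{definition}

By Fact~\ref{fact:gs}(a), a valuation in $\PGS$ may violate \eqref{eq:P} only when $S+a+b=G$, and \eqref{eq:T} only when $S+a+b+e=G$. The class contains $\GS$ and $\AON$, and it is closed under raising $v(G)$. With three goods, it consists of the valuations under which no pair is worth more than the sum of its two goods. It then includes every submodular valuation.

\subsection{The Existence Result}

We single out one buyer, labelled $0$, and call the others her \emph{rivals}.

\begin{theorem}\label{thm:existence}
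Suppose that $v_0\in\PGS$ and that $v_i\in\GS\cup\AON$ for every $i\ne0$. Then the core contains a Lorenz-dominant vector $\pi$, which is obtained as follows.
\begin{enumerate}[label=(\roman*)]
\item Let $\lambda_1$ be the largest $\lambda\in[0,W]$ with $\sum_{i\in B-0}\min\{\lambda,m_i\}\le m_{H-0}$. Put $m'_0=m_0$ and $m'_i=\min\{\lambda_1,m_i\}$ for $i\neq0$.
\item Let $\lambda_2$ be the largest $\lambda\in[0,W]$ with $\sum_{i\in B}\min\{\lambda,m'_i\}\le m_H$. Put $m''_i=\min\{\lambda_2,m'_i\}$ for $i\in B$.
\item Let $\sigma\ge0$ solve $\sigma+\sum_{i\in B}\min\{\sigma,m''_i\}=W$. Then $\pi_s=\sigma$ and $\pi_i=\min\{\sigma,m''_i\}$ for $i\in B$.
\end{enumerate}
\end{theorem}

Step (iii) is the formula of \citet{maniyar2026}, applied to reduced caps. As in that paper, the seller gets at least as much as any buyer, and hence at least $W/|N|$. The first two steps protect the outcome against offers for the whole lot. Step (i) deals with an offer from buyer 0, and step (ii) with an offer from a losing rival.

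\begin{remark}[Why the condition suffices]
The main step is to show that the core is described by the individual caps and two nested constraints (Lemma~\ref{lem:chain}):
\begin{equation}\label{eq:chain}
\Core=\bigl\{x\in\R_+^N: x(N)=W,\ x_i\le m_i\ (i\in B),\ x(B-0)\le m_{H-0},\ x(B)\le m_H\bigr\}.
\end{equation}
Constraints on groups of rivals can overlap, as they do in Table~\ref{tab:intro}, only if at least three rivals win. Buyer 0 then leaves at least three goods to others. At that distance from the whole lot, the exchange inequalities that hold on proper subsets are enough to control every deviation except the one in which she takes everything.
\end{remark}

\begin{example}
Let $G=\{a,b,c\}$. Buyer 0 values $G$ at 50, every other bundle containing $a$ at 20, and the remaining bundles at zero. Buyer 1 wants only $b$ and buyer 2 only $c$, each at a value of 20. Then $W=60$, $(m_0,m_1,m_2)=(20,10,10)$ and $m_{\{1,2\}}=10$. With the unreduced caps, step (iii) would give $(20,20,10,10)$ to $(s,0,1,2)$, which the seller and buyer 0 block. Theorem~\ref{thm:existence} gives $\lambda_1=5$ and $\sigma=30$, so the LDV is $(30,20,5,5)$. Buyers 1 and 2 get less than the seller and also less than their marginal contributions. This cannot happen at an LDV when the VCG outcome is stable.
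\end{example}

\section{The Limits of Agreement between Welfare Criteria}\label{sec:limits}

\subsection{The Main Impossibility Result}

An LDV reconciles all criteria. A planner might be satisfied with much less, for example with a vector that both maximises Nash welfare and minimises the variance. The next theorem shows that this admits no additional valuation. For $\rho>0$, let $u_\rho$ be the constant-elasticity criterion with $u_\rho'(\tau)=\tau^{-\rho}$.

\begin{theorem}\label{thm:impossibility}
Let buyer $0$ have any valuation $v\notin\PGS$ on $G$.
\begin{enumerate}[label=(\roman*)]
\item For any two inequivalent criteria, there is a profile of unit-demand rivals on $G$ at which they select different core vectors.
\item There is a single profile of unit-demand rivals on $G$ at which the criteria $u_\rho$, $\rho>0$, select pairwise different core vectors.
\end{enumerate}
In particular, these auctions have no Lorenz-dominant vector. In both parts, $2|G|-3$ unit-demand rivals suffice, and they can be replaced by three rivals with valuations in $\GS$.
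\end{theorem}

The two theorems together identify the admissible valuations exactly.

\begin{corollary}\label{cor:characterisation}
For a valuation $v$ on $G$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $v\in\PGS$.
\item An LDV exists whenever one buyer has valuation $v$ and all other buyers have valuations in $\GS$.
\item There are two inequivalent criteria that select the same vector whenever one buyer has valuation $v$ and all other buyers have unit demand.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:existence} shows that (i) implies (ii). Every criterion selects the LDV, so (ii) implies (iii). Theorem~\ref{thm:impossibility} shows that (iii) implies (i).
\end{proof}

Restrictions on preferences are often meant to apply whatever goods are on sale. Call a class of valuations, defined on arbitrary finite sets of goods, \emph{extensible} if it is closed under renaming goods and under adding a good that never changes the value of a bundle, and if it contains all single-good valuations $A\mapsto\gamma\1_{\{g\in A\}}$ with $\gamma\ge0$. Such a class need not contain all unit-demand or all additive valuations.

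\begin{corollary}\label{cor:classes}
For an extensible class, the following are equivalent: (i) every valuation in the class satisfies gross substitutes; (ii) every auction with valuations from the class has an LDV; (iii) there are two inequivalent criteria that select the same vector in every such auction.
\end{corollary}

The proof, in Appendix~\ref{app:impossibility}, adapts the construction for Theorem~\ref{thm:impossibility} to single-good rivals.

\subsection{Can the domain be enlarged?}

Corollary~\ref{cor:characterisation} shows that buyer 0 can be given no more freedom in Theorem~\ref{thm:existence}. The same is true of each rival.

\begin{theorem}\label{thm:maximal}
Suppose that $|G|\ge3$ and $|B|\ge4$. Let $\mathcal D_0=\PGS$ and $\mathcal D_j=\GS\cup\AON$ for $j\ne0$. For every buyer $i$ and every valuation $v_i\notin\mathcal D_i$, there are valuations $v_j\in\mathcal D_j$, $j\ne i$, such that the core contains no Lorenz-dominant vector.
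\end{theorem}

In particular, Theorem~\ref{thm:existence} fails if two buyers may have arbitrary valuations in $\PGS$.

\begin{remark}[Scope]
Neither size restriction can be dropped. With two goods there are at most two essential buyers, so \eqref{eq:chain} holds for all valuations. With three buyers, the only case in the proof of Lemma~\ref{lem:chain} that uses $v_0\in\PGS$ does not arise, so $v_0$ can be arbitrary. In both situations the formula of Theorem~\ref{thm:existence} still gives an LDV.

The maximal domain is not unique, since any buyer can play the role of buyer 0, and we do not classify all maximal domains. With at least four buyers, however, Theorem~\ref{thm:impossibility} shows that any product domain that allows $\GS$ for every buyer and guarantees an LDV must confine every buyer to $\PGS$.
\end{remark}

\subsection{Construction and proof idea}

Suppose that $v$ violates gross substitutes without using good $c$. After suitable reserve prices are placed on the other goods, the buyer regards two goods $a,b\ne c$ as complements. We then add three rivals modelled on Table~\ref{tab:intro}. Either rival 1 or rival 3 can take $c$ when buyer 0 takes $a$ and $b$. One complementarity therefore creates two constraints, one on $x_1+x_2$ and one on $x_2+x_3$.

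When both bind, an extra unit for rival 2 costs rivals 1 and 3 one unit each, and the unit left over goes to the seller. A criterion $u$ is indifferent to this change at the margin when
\begin{equation}\label{eq:foc}
u'(x_1)+u'(x_3)=u'(x_2)+u'(x_s).
\end{equation}
Although $v$ is fixed, the rivals' values can be chosen to make both constraints bind at any positive $(x_1,x_2,x_3)$ and any sufficiently large $x_s$. Two criteria that always agree must therefore share all such solutions of \eqref{eq:foc} in which the seller is the richest player. This leads to Cauchy's functional equation, which forces the criteria to be equivalent.

\appendix

\section{Proof of Theorem \ref{thm:existence}}\label{app:existence}

In this appendix $v_0\in\PGS$, and
\[
w(K)=v_0(G\setminus K)
\]
is buyer 0's value when she leaves the set $K$ to others. For each good $g$, the function $w$ is submodular on the sets containing $g$, because $v_0$ is submodular on the subsets of $G-g$.

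\begin{lemma}[Exchange Lemma]\label{lem:exchange}
Let $L\subseteq G$ with $|L|\ge3$, and let $p\in\R^G$. If $w(K)+p(K)\le w(L)+p(L)$ for all $K$ with $|K|\ge2$, then the same inequality holds for all nonempty $K$.
\end{lemma}

\begin{proof}
Fix a good $g$. We show that some $h\in L-g$ satisfies
\begin{equation}\label{eq:exchange}
w(g)+w(L)\le w(gh)+w(L-h).
\end{equation}
If $g\in L$, every $h\in L-g$ does, by submodularity on the sets containing $g$. If $g\notin L$, fix $h'\in L$. The bundles $G\setminus L$ and $G\setminus\{g,h'\}$ lie in $G-h'$, and the first has fewer goods. Fact~\ref{fact:gs}(d), applied on $G-h'$, gives $h\in L-h'$ with
\[
w(L)+w(gh')\le w(L-h)+w(ghh').
\]
Submodularity on the sets containing $g$ gives $w(g)+w(ghh')\le w(gh)+w(gh')$. The sum of these two inequalities is \eqref{eq:exchange}.

Now add $p_g+p(L)=p(\{g,h\})+p(L-h)$ to both sides of \eqref{eq:exchange}. The sets $\{g,h\}$ and $L-h$ have at least two goods each, so the right-hand side is at most $2\bigl(w(L)+p(L)\bigr)$. Hence $w(g)+p_g\le w(L)+p(L)$.
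\end{proof}

The next lemma concerns the surplus of buyer 0 and a gross-substitutes partner when a set $A$ of goods is withdrawn and buyer 0 is not allowed to take the whole lot.

\begin{lemma}[Merger Lemma]\label{lem:merger}
Let $F\in\GS$ and define
\begin{equation}\label{eq:Phi}
\Phi(A)=\max\{w(A\cup E)+F(E): E\subseteq G\setminus A,\ A\cup E\ne\varnothing\}.
\end{equation}
If $Z\ne\varnothing$ and $\Phi(Z)>w(Z)$, then $\Phi$ is submodular on the subsets of $Z$.
\end{lemma}

\begin{proof}
We must show that $\Phi(A)+\Phi(A+a+b)\le\Phi(A+a)+\Phi(A+b)$ for $A\subseteq Z$ and distinct $a,b\in Z\setminus A$. For nonempty $A$ we have $\Phi(A)=(v_0\oplus F)(G\setminus A)$. If $A$ contains a good $g$, the inequality thus follows from Fact~\ref{fact:gs}(a) and (b), applied on $G-g$. It remains to prove that
\begin{equation}\label{eq:bottom}
\Phi(\varnothing)+\Phi(ab)\le\Phi(a)+\Phi(b)\qquad\text{for distinct }a,b\in Z.
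\end{equation}

\emph{Step 1: buyer 0 leaves at least three goods.} Let $E_0$ attain the maximum defining $\Phi(Z)$. By submodularity of $w$ on the sets containing $a$,
\[
w(E_0+a+b)+F(E_0)-w(ab)\ \ge\ w(Z\cup E_0)+F(E_0)-w(Z)\ >\ 0.
\]
So $\Phi(ab)>w(ab)$. Let $E$ attain the maximum defining $\Phi(ab)$. Then $E\neq\varnothing$, and $L=E+a+b$ has at least three goods.

\emph{Step 2: supporting prices.} Put $\tilde v(A)=\max\{v_0(A'):A'\subseteq A,\ |A'|\le|G|-2\}$. An instance of \eqref{eq:P} or \eqref{eq:T} with $|S|+2\le|G|-2$ involves at most $|G|-1$ goods, so it holds for $v_0$. Hence $\tilde v\in\GS$ by Fact~\ref{fact:gs}(c), and $\tilde\Phi(A)=(\tilde v\oplus F)(G\setminus A)$ is submodular and nonincreasing. We have $\tilde v\le v_0$, with equality on bundles that omit at least two goods. Therefore
\[
\tilde\Phi(ab)=\Phi(ab),\qquad\tilde\Phi(a)\le\Phi(a),\qquad\tilde\Phi(b)\le\Phi(b).
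\]
Consider an auxiliary auction with three buyers. The first two have valuations $\tilde v$ and $F$. The third is additive, and values $a$ at $q_a=\tilde\Phi(b)-\tilde\Phi(ab)$, $b$ at $q_b=\tilde\Phi(a)-\tilde\Phi(ab)$, and every other good at zero. By submodularity of $\tilde\Phi$, the quantity $\tilde\Phi(A)+q(A)$ is maximised over $A\subseteq\{a,b\}$ at $A=\{a,b\}$. The allocation $(G\setminus L,\ E,\ \{a,b\})$ is therefore efficient. Let $p$ be prices supporting it, as in Fact~\ref{fact:gs}(e).

\emph{Step 3: the bound.} Optimality for the first buyer gives $w(K)+p(K)\le w(L)+p(L)$ whenever $|K|\ge2$. By Lemma~\ref{lem:exchange}, this holds for every nonempty $K$. Optimality for the second buyer gives $F(K)-p(K)\le F(E)-p(E)$, and for the third it gives $p_a+p_b\le q_a+q_b$. Hence, for every nonempty $K$,
\[
w(K)+F(K)\le w(L)+F(E)+p_a+p_b\le\Phi(ab)+q_a+q_b\le\Phi(a)+\Phi(b)-\Phi(ab).
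\]
Maximising over $K$ yields \eqref{eq:bottom}.
\end{proof}

We also need a standard argument that passes from submodularity in goods to substitutability of buyers.

\begin{lemma}\label{lem:sum}
Let $X$ be an efficient allocation, $T\subseteq B$ and $Z=\bigcup_{j\in T}X_j$. Let $\Psi$ be submodular on the subsets of $Z$. Suppose that $\Psi(Z)=W-\sum_{j\in T}v_j(X_j)$ and that, for each $A\subseteq Z$, the buyers outside $T$ can obtain a total value of at least $\Psi(A)$ from the goods in $G\setminus A$. Then $\Psi(\varnothing)\le W-\sum_{j\in T}m_j$.
\end{lemma}

\begin{proof}
Fix $j\in T$. If the other members of $T$ keep their bundles and the remaining goods go to $B\setminus T$, buyer $j$ is not used. Hence
\[
\Psi(Z\setminus X_j)+\sum_{l\in T-j}v_l(X_l)\le W-m_j,
\]
that is, $\Psi(Z\setminus X_j)-\Psi(Z)\le v_j(X_j)-m_j$. The bundles $X_j$ are disjoint, so submodularity gives $\Psi(\varnothing)-\Psi(Z)\le\sum_{j\in T}\bigl(\Psi(Z\setminus X_j)-\Psi(Z)\bigr)$. Combining these bounds proves the lemma.
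\end{proof}

\begin{lemma}[Chain Lemma]\label{lem:chain}
Under the assumptions of Theorem~\ref{thm:existence}, the core is given by \eqref{eq:chain}.
\end{lemma}

\begin{proof}
Every core vector satisfies the constraints in \eqref{eq:chain}, because it vanishes on $B\setminus H$. Conversely, let $x$ satisfy them and let $T\subseteq H$. We must show that $x(T)\le m_T$. This is immediate if $|T|\le1$, $T=H$ or $T=H-0$, so suppose that none of these holds.

Fix an efficient allocation $X$ and put $Z=\bigcup_{j\in T}X_j$. At least two buyers have nonempty bundles in $X$. Every all-or-nothing rival therefore obtains zero value in $X$ and is inessential. Let $F\in\GS$ be the merger of the gross-substitutes rivals outside $T$, with $F=0$ if there are none.

\emph{Case 1: some optimal allocation for $B\setminus T$ gives $G$ to an all-or-nothing rival.} She lies outside $H$, so $U(B\setminus T)\le U(B\setminus H)$. Hence $m_T\ge m_H\ge x(B)\ge x(T)$.

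In the remaining cases Case~1 does not apply, so the all-or-nothing rivals contribute nothing to $U(B\setminus T)$.

\emph{Case 2: $0\in T$.} Then $U(B\setminus T)=F(G)$. The function $\Psi(A)=F(G\setminus A)$ is submodular, and efficiency of $X$ gives $\Psi(Z)=W-\sum_{j\in T}v_j(X_j)$. Lemma~\ref{lem:sum} yields $m_T\ge\sum_{j\in T}m_j\ge x(T)$.

\emph{Case 3: $0\notin T$.} Then $U(B\setminus T)=\max\{v_0(G),\Phi(\varnothing)\}$, with $\Phi$ as in \eqref{eq:Phi}. We bound both terms by $W-x(T)$. First,
\[
v_0(G)\le U\bigl(B\setminus(H-0)\bigr)=W-m_{H-0}\le W-x(T).
\]
Second, efficiency of $X$ gives $\Phi(Z)=W-\sum_{j\in T}v_j(X_j)$. Since $T$ is a proper subset of $H-0$, some essential buyer lies outside $T+0$. Thus $w(Z)+\sum_{j\in T}v_j(X_j)\le U(T+0)<W$, which says that $\Phi(Z)>w(Z)$. By Lemma~\ref{lem:merger}, we may apply Lemma~\ref{lem:sum} with $\Psi=\Phi$. This gives $\Phi(\varnothing)\le W-\sum_{j\in T}m_j\le W-x(T)$.
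\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:existence}}]
We have $\pi_i\le m_i''\le m_i'\le m_i$ for every buyer. Moreover, $\sum_{i\in B-0}m'_i\le m_{H-0}$ and $\sum_{i\in B}m''_i\le m_H$. Hence $\pi\in\Core$ by Lemma~\ref{lem:chain}.

To prove dominance, consider a group $J\subseteq N$ with caps $k_j\in[0,W]$ and a vector $y$ with $0\le y_j\le k_j$ on $J$. To \emph{level} $y$ on $J$ is to replace each $y_j$, $j\in J$, by $\min\{\ell,k_j\}$, where $\ell\in[0,W]$ is chosen to preserve $y(J)$. For every $\tau\ge0$,
\[
\sum_{j\in J}\min\{\tau,y_j\}\le\min\Bigl\{y(J),\ \sum_{j\in J}\min\{\tau,k_j\}\Bigr\}.
\]
The levelled vector attains the first bound when $\tau\ge\ell$ and the second when $\tau<\ell$. By Fact~\ref{fact:hlp}, it Lorenz dominates $y$.

Start from any core vector and level it on $B-0$ with caps $m_i$. The group's total is at most $m_{H-0}$, so $\ell\le\lambda_1$, and every buyer now has at most $m'_i$. Next level on $B$ with caps $m'_i$. The total is at most $m_H$, so $\ell\le\lambda_2$, and every buyer now has at most $m''_i$. Finally level on $N$, with caps $m''_i$ for the buyers and $W$ for the seller. The result is $\pi$, which therefore Lorenz dominates the starting vector.
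\end{proof}

\section{Proof of Theorem \ref{thm:impossibility}}\label{app:impossibility}

\subsection{Exposing a pair of complements}

Let $v$ be a valuation, let $a,b$ be distinct goods, and let $O\subseteq G\setminus\{a,b\}$ carry reserve prices $q\in\R_+^O$. For $A\subseteq G\setminus O$, define
\begin{equation}\label{eq:f}
f(A)=\max_{C\subseteq O}\,\{v(A\cup C)-q(C)\}.
\end{equation}
If a buyer with valuation $v$ holds $A$, and each good $g\in O$ can go either to her or to someone who values it at $q_g$, then the goods in $A\cup O$ generate $q(O)+f(A)$. Define $\mu,\alpha,\beta,\kappa$ by
\begin{equation}\label{eq:parameters}
f(\varnothing)=\mu,\qquad f(a)=\mu+\alpha,\qquad f(b)=\mu+\beta,\qquad f(ab)=\mu+\alpha+\beta+\kappa.
\end{equation}
Since $f$ is nonnegative and monotone, $\mu,\alpha,\beta\ge0$.

\begin{lemma}[Pair Lemma]\label{lem:pair}
Suppose that $v$ violates \eqref{eq:P} at $(S,a,b)$ and $S\subseteq O$, or that $v$ violates \eqref{eq:T} at $(S,a,b,e)$ and $S+e\subseteq O$. Then there is $q\in\R_+^O$, vanishing on $S$, for which $\kappa>0$. In the second case, $q_e$ may be any nonnegative number in some open interval containing $v(S+a+e)-v(S+a)$.
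\end{lemma}

\begin{proof}
Set $q_g=0$ on $S$. Set $q_g=v(G)$ on the rest of $O$, except for $e$ in the second case. In \eqref{eq:f}, nothing is lost by including the free goods in $C$ and excluding those priced at $v(G)$. In the first case $f(A)=v(A\cup S)$, so $\kappa>0$.

In the second case $f(A)=\max\{v(A\cup S),\ v((A\cup S)+e)-q_e\}$. Put $\theta=v(S+a+b)+v(S+e)$. Then $f(ab)+f(\varnothing)\ge\theta-q_e$, while $f(a)+f(b)$ is the largest of
\begin{gather*}
v(S+a)+v(S+b),\qquad v(S+a+e)+v(S+b+e)-2q_e,\\
v(S+a+e)+v(S+b)-q_e,\qquad v(S+a)+v(S+b+e)-q_e.
\end{gather*}
The last two numbers are below $\theta-q_e$ because \eqref{eq:T} fails. The first two are below $\theta-q_e$ exactly when
\[
v(S+a+e)+v(S+b+e)-\theta\ <\ q_e\ <\ \theta-v(S+a)-v(S+b).
\]
At $q_e=v(S+a+e)-v(S+a)\ge0$, these two inequalities again express the failure of \eqref{eq:T}.
\end{proof}

\subsection{A family of cores}

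Fix $\kappa>0$, $\mu\ge0$ and a finite set $Q$ of buyers other than $1,2,3$. For $t=(t_1,t_2,t_3)\in(0,\infty)^3$ and $\sigma>0$, let $\mathcal K(t,\sigma)$ be the set of nonnegative payoff vectors that vanish outside $Q\cup\{s,1,2,3\}$, have total $\sigma+|Q|\mu+t_1+t_2+t_3$, and satisfy $x_j\le\mu$ for $j\in Q$ together with
\begin{equation}\label{eq:K}
x_i\le t_i+\kappa/2\quad(i=1,2,3),\qquad x_1+x_2\le t_1+t_2,\qquad x_2+x_3\le t_2+t_3.
\end{equation}
When this set is the core of an auction, the essential buyers are $1,2,3$ and, if $\mu>0$, the members of $Q$.

\begin{lemma}[Realisation Lemma]\label{lem:realisation}
Let buyer $0$ have valuation $v\notin\PGS$, and let $Q=\{0\}$. There are $\kappa>0$, $\mu\ge0$ and $\sigma_0>0$ such that, for all $t\in(0,\infty)^3$ and $\sigma\ge\sigma_0$, some profile of $2|G|-3$ unit-demand rivals has core $\mathcal K(t,\sigma)$. So does some profile of three rivals with valuations in $\GS$.
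\end{lemma}

\begin{proof}
For some good $c$, the valuation $v$ violates \eqref{eq:P} or \eqref{eq:T} within $G-c$. Apply Lemma~\ref{lem:pair} to this violation with $O=G\setminus\{a,b,c\}$, and use the notation \eqref{eq:parameters}. Put
\[
D=f(abc)-\mu\ge\alpha,\qquad r_i=t_i+\kappa/2\quad(i=1,2,3),
\]
and let $M\ge2D$.

\emph{The rivals.} Rival $i\in\{1,3\}$ has unit demand, with value $\alpha+r_i$ for $a$, $M+r_i$ for $c$ and zero for other goods. Rival 2 values only $b$, at $\beta+r_2$. In the unit-demand version we add, for each $g\in O$, two \emph{reserve buyers} who value only $g$, at $q_g$. Each has a twin and is therefore inessential. In the three-rival version there are no reserve buyers, and we add $q(A\cap O)$ to each rival's value for $A$. The resulting valuations are mergers of a unit-demand and an additive valuation, so they belong to $\GS$.

\emph{Coalitional values.} For $J\subseteq\{1,2,3\}$, let $V(J)$ be the surplus of the group consisting of $J$, buyer 0 and all reserve buyers. Put $\Gamma=q(O)+\mu+M+\alpha+\beta$ and
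\[
\Lambda(J)=\max\bigl\{r(J),\ \kappa+r(J\cap\{1\}),\ \kappa+r(J\cap\{3\})\bigr\}.
\]
We claim that
\begin{equation}\label{eq:V}
V(J)\le\Gamma+\Lambda(J),\qquad\text{with equality if }J\cap\{1,3\}\ne\varnothing.
\end{equation}
In both versions, $V(J)-q(O)$ is at most the best value from dividing $a,b,c$ among $J$ and buyer 0, with $f$ as her value function. Equality holds when $J\ne\varnothing$. If $J\subseteq\{2\}$, that best value is at most $\mu+D+\beta+r(J)$, and \eqref{eq:V} follows.

Suppose that $J$ meets $\{1,3\}$. If $c$ is not held by a rival in $J\cap\{1,3\}$, moving it to one loses at most $D$ and gains at least $M-\alpha\ge D$. So we may give $c$ to some $i\in J\cap\{1,3\}$, who obtains $M+r_i$ and has no use for $a$ or $b$. Giving both $a$ and $b$ to buyer 0 yields a further $\mu+\alpha+\beta+\kappa$. Any other use of them yields at most $\mu+\alpha+\beta+r(J-i)$. When $J-i\ne\varnothing$, this amount is attained by giving each remaining rival her good and buyer 0 the leftover good, if any. Thus
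\[
V(J)=\Gamma+\max_{i\in J\cap\{1,3\}}\bigl(r_i+\max\{\kappa,r(J-i)\}\bigr)=\Gamma+\Lambda(J),
\]
which proves \eqref{eq:V}. Since $r_1+r_2>\kappa$ and $r_2+r_3>\kappa$, we obtain $W=\Gamma+r_1+r_2+r_3$.

\emph{Constraints involving buyer 0.} Buyer 0 adds at least $\mu$ to any group of other buyers: she can take a set $C\subseteq O$ with $v(C)-q(C)=\mu$, at a cost of at most $q(C)$ to the others. Hence $m_T\ge m_{T-0}+\mu$ whenever $0\in T$. Without her, the other buyers obtain $W-\mu$ by giving $a,b,c$ to rivals $1,2,3$ and using $O$ at the values $q$. So $m_0=\mu$, and the constraint for a set $T\ni0$ follows from $x_0\le\mu$ and the constraint for $T-0$.

\emph{The remaining constraints.} These are
\[
x(T)\le W-V(J)\qquad\text{for }T\subseteq\{1,2,3\}\text{ and }J=\{1,2,3\}\setminus T.
\]
By the equality in \eqref{eq:V}, the singletons give $x_i\le r_i$, and the sets $\{1,2\}$ and $\{2,3\}$ give $x_1+x_2\le r_1+r_2-\kappa$ and $x_2+x_3\le r_2+r_3-\kappa$. These are the inequalities \eqref{eq:K}. Conversely, let $x\ge0$ satisfy \eqref{eq:K}. Then $x(T)+r(J)\le r_1+r_2+r_3$, and
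\[
x(T)+\kappa+r(J\cap\{1\})\le r_1+(x_2+x_3+\kappa)\le r_1+r_2+r_3.
\]
The same holds with 1 and 3 interchanged. So $x(T)+\Lambda(J)\le W-\Gamma$, and \eqref{eq:V} gives $x(T)\le W-V(J)$.

The core is therefore $\mathcal K(t,\sigma)$ with
\[
\sigma=W-\mu-t_1-t_2-t_3=q(O)+M+\alpha+\beta+3\kappa/2.
\]
Let $\sigma_0$ be the value of this expression at $M=2D$. It does not depend on $t$, and every $\sigma\ge\sigma_0$ is obtained from some $M\ge2D$.
\end{proof}

\subsection{Separating the criteria}

\begin{lemma}\label{lem:foc}
Suppose that the core is $\mathcal K(t,\sigma)$. Let $z$ be a core vector at which both pair constraints in \eqref{eq:K} bind, $0<z_i<t_i+\kappa/2$ for $i=1,2,3$, $z_j=\mu$ for $j\in Q$, and $z_s$ exceeds every other coordinate. A criterion $u$ selects $z$ if and only if
\[
u'(z_1)+u'(z_3)=u'(z_2)+u'(z_s).
\]
\end{lemma}

\begin{proof}
($\Rightarrow$) Add $\delta$ to $z_2$ and $z_s$, and subtract it from $z_1$ and $z_3$. The vector stays in the core for all small $\delta$ of either sign. The derivative of the objective at $\delta=0$ must therefore vanish.

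\noindent($\Leftarrow$) For $j\in H$, put $\eta_j=u'(z_j)-u'(z_s)>0$. The hypothesis says that $\eta_2=\eta_1+\eta_3$. For any core vector $x$, concavity and equality of totals give
\begin{align*}
\sum_{j\in H+s}\bigl(u(x_j)-u(z_j)\bigr)&\le\sum_{j\in H}\eta_j(x_j-z_j)\\
&=\eta_1(x_1+x_2-t_1-t_2)+\eta_3(x_2+x_3-t_2-t_3)+\sum_{j\in Q\cap H}\eta_j(x_j-\mu).
\end{align*}
Each term on the last line is nonpositive.
\end{proof}

\begin{lemma}[Separation Lemma]\label{lem:separation}
Fix $\kappa$, $\mu$, $Q$ and $\sigma_0>0$, and suppose that $\mathcal K(t,\sigma)$ is the core of an auction for all $t\in(0,\infty)^3$ and $\sigma\ge\sigma_0$. If criteria $u$ and $\hat u$ select the same vector from each of these cores, then they are equivalent.
\end{lemma}

\begin{proof}
Fix $\sigma>\max\{\sigma_0,\mu\}$. For $\tau\in(0,\sigma)$, put
\[
\varphi(\tau)=u'(\tau)-u'(\sigma),\qquad\hat\varphi(\tau)=\hat u'(\tau)-\hat u'(\sigma).
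\]
The derivative of a criterion is continuous and strictly decreasing. So $\varphi$ maps $(0,\sigma)$ bijectively onto an interval $(0,Y)$ with $Y\le\infty$, and $\psi=\hat\varphi\circ\varphi^{-1}$ is positive and increasing on $(0,Y)$.

Take $y,y'>0$ with $y+y'<Y$, and choose $t_1,t_2,t_3\in(0,\sigma)$ with
\[
\varphi(t_1)=y,\qquad\varphi(t_3)=y',\qquad\varphi(t_2)=y+y'.
\]
Let $z\in\mathcal K(t,\sigma)$ give $\sigma$ to the seller, $\mu$ to each member of $Q$ and $t_i$ to buyer $i\in\{1,2,3\}$. By Lemma~\ref{lem:foc}, $u$ selects $z$. Hence $\hat u$ selects $z$, and the same lemma gives
\[
\psi(y)+\psi(y')=\psi(y+y').
\]
This identity implies that $\psi(ky)=k\psi(y)$ for every positive rational $k$ with $y,ky\in(0,Y)$. By monotonicity, $\psi(y)=\gamma y$ for some $\gamma>0$. Thus $\hat u'-\gamma u'$ is constant on $(0,\sigma)$. Since $u'$ is strictly decreasing, the values of $u'$ and $\hat u'$ at two points determine both $\gamma$ and this constant, so neither depends on $\sigma$. Letting $\sigma\to\infty$ shows that $\hat u-\gamma u$ is affine on $(0,\infty)$.
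\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:impossibility}}]
Part (i) follows from Lemmas~\ref{lem:realisation} and~\ref{lem:separation}.

For part (ii), apply Lemma~\ref{lem:realisation} with $t_1=t_2=t_3=\kappa/2$ and $\sigma>\max\{\sigma_0,\mu+2\kappa\}$. For $\delta\in(0,\kappa/2]$, the vector $z(\delta)$ with
\[
z_0=\mu,\qquad z_1=z_3=\kappa-\delta,\qquad z_2=\delta,\qquad z_s=\sigma-\kappa/2+\delta
\]
satisfies the assumptions of Lemma~\ref{lem:foc}. Fix $\rho>0$. The continuous expression $z_2^{-\rho}+z_s^{-\rho}-2z_1^{-\rho}$ tends to $+\infty$ as $\delta\to0$ and is negative at $\delta=\kappa/2$. It vanishes at some $\delta_\rho$, and $u_\rho$ selects $z(\delta_\rho)$. At this vector, $z_1^{-\rho}$ is the average of the distinct numbers $z_2^{-\rho}$ and $z_s^{-\rho}$. For $\rho'>\rho$, strict convexity of $y\mapsto y^{\rho'/\rho}$ gives
\[
2z_1^{-\rho'}<z_2^{-\rho'}+z_s^{-\rho'}.
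\]
By Lemma~\ref{lem:foc}, $u_{\rho'}$ does not select $z(\delta_\rho)$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:classes}}]
That (i) implies (ii) is due to \citet{maniyar2026}, and is also a case of Theorem~\ref{thm:existence}. Clearly (ii) implies (iii). Suppose that (i) fails, so that the class contains some $v\notin\GS$ on a set $G$. Apply Lemma~\ref{lem:pair} with $O=G\setminus\{a,b\}$.

Let $G'=O'\cup\{a',b\}$ be a copy of $G$ that shares only $b$ with it. The seller offers $G\cup G'$ and one new good. Buyer $0$ has valuation $v$ on $G$, buyer $0'$ has the copy of $v$ on $G'$, and other goods are worthless to them. Put $r_i=t_i+\kappa/2$. Rivals $1$, $2$ and $3$ value only $a$, $b$ and $a'$, at $\alpha+r_1$, $\beta+r_2$ and $\alpha+r_3$ respectively. Each good of $O$, and its copy in $O'$, has two reserve buyers at the price given by $q$. The new good has two reserve buyers with value $M\ge0$. All these valuations belong to the class.

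Let $V(J)$ be the surplus of $J\subseteq\{1,2,3\}$ together with $0$, $0'$ and the reserve buyers, and put $\Gamma=2q(O)+2\mu+M+2\alpha+\beta$. At most one of the buyers $0$ and $0'$ can receive her pair, since both pairs contain $b$. If buyer $0$ does, the best surplus is $\Gamma+\kappa+r(J\cap\{3\})$. If buyer $0'$ does, it is $\Gamma+\kappa+r(J\cap\{1\})$. If neither does, the surplus is at most $\Gamma+r(J)$. Moreover, at least $\Gamma+r(J)$ is obtained by giving each rival in $J$ her good, any leftover among $a,b$ to buyer $0$, and a leftover $a'$ to buyer $0'$. Hence $V(J)=\Gamma+\Lambda(J)$ for every $J$, so \eqref{eq:V} holds.

As in Lemma~\ref{lem:realisation}, each of $0$ and $0'$ adds at least $\mu$ to any group. Each has marginal contribution exactly $\mu$, since it is efficient to give $a,b,a'$ to the three rivals. The rest of that proof shows that the core is $\mathcal K(t,\sigma)$ with $Q=\{0,0'\}$ and $\sigma=2q(O)+M+2\alpha+\beta+3\kappa/2$. Since $t$ and $M\ge0$ are arbitrary, Lemma~\ref{lem:separation} shows that (iii) fails.
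\end{proof}

\section{Proof of Theorem \ref{thm:maximal}}\label{app:maximal}

If $v_i\notin\PGS$, apply Theorem~\ref{thm:impossibility} to buyer $i$ with three gross-substitutes rivals, and give any further buyers the zero valuation. This is allowed because $\GS\subseteq\mathcal D_j$ for every $j$.

Otherwise $i\ne0$, say $i=1$, and $v=v_1$ lies in $\PGS\setminus(\GS\cup\AON)$. Such a valuation is submodular, and hence subadditive, on every proper subset of $G$. We first show that its complementarity can be exposed while the buyer keeps a positive surplus.

\begin{lemma}\label{lem:positive}
There are distinct goods $a,b$ and prices $q\in\R_+^O$ on $O=G\setminus\{a,b\}$ for which $\kappa>0$ and $\mu>0$ in \eqref{eq:parameters}.
\end{lemma}

\begin{proof}
Since $v\in\PGS\setminus\GS$, it violates an instance of \eqref{eq:P} or \eqref{eq:T} that involves every good.

\emph{Case 1: \eqref{eq:P} fails with $S=O$.} Taking $q=0$ gives $\kappa>0$ and $\mu=v(O)$, so we are done unless $v(O)=0$. Suppose that $v(O)=0$. As $v\notin\AON$, subadditivity shows that some single good has positive value. It must be $a$ or $b$, say $a$. Pick $g\in O$, which is possible because $|G|\ge3$. Monotonicity and subadditivity give
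\[
v(G-b-g)=v(G-b)=v(a),\qquad v(G-a)=v(b),\qquad v(G-g)\le v(a)+v(b).
\]
The failure of \eqref{eq:P} now reads $v(G)>v(a)+v(b)$. Hence
\[
v(G)+v(G-b-g)>v(G-g)+v(G-b).
\]
So \eqref{eq:P} also fails for the pair $\{b,g\}$, whose complement has value $v(a)>0$. We use this pair instead.

\emph{Case 2: \eqref{eq:T} fails with $S+e=O$.} We first show that $v(e)>0$. Otherwise $v(S+e)=v(S)$, and submodularity on $G-e$ gives $v(S+a+b)+v(S+e)\le v(S+a)+v(S+b)$, which implies \eqref{eq:T}. Next, subadditivity on $G-b$ gives
\[
0\le v(S+a+e)-v(S+a)\le v(e).
\]
The open interval in Lemma~\ref{lem:pair} therefore contains some $q_e\in[0,v(e))$. For this price, $\kappa>0$ and $\mu\ge v(e)-q_e>0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:maximal}}]
It remains to treat the valuation $v_1=v$ above. Take $a,b,q$ from Lemma~\ref{lem:positive} and put
\[
\varepsilon=\min\{\kappa,\mu\},\qquad r=\frac{\kappa+\varepsilon}{2},\qquad W^*=q(O)+\mu+\alpha+\beta+2r.
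\]
Then $0<\varepsilon\le r\le\kappa$ and $W^*-\varepsilon=q(O)+\mu+\alpha+\beta+\kappa$. Define
\begin{align*}
v_0(A)&=(\alpha+r)\1_{\{a\in A\}}\quad\text{for }A\ne G, & v_0(G)&=W^*-\varepsilon,\\
v_2(A)&=(\beta+r)\1_{\{b\in A\}}+q(A\cap O), & v_3(A)&=q(A\cap O),
\end{align*}
and give any further buyers the zero valuation. The valuation $v_0$ is monotone because $r\le\kappa$. It is additive on proper subsets, so $v_0\in\PGS$. The valuations $v_2$ and $v_3$ are additive.

An allocation that gives $G$ to buyer 0, or both $a$ and $b$ to buyer 1, yields at most $W^*-\varepsilon$. Any other allocation yields at most $W^*$. The value $W^*$ is attained by giving $a$ to buyer 0 and $b$ to buyer 2, and dividing $O$ optimally between buyers 1 and 2. So $W=W^*$, and only buyers $0,1,2$ can be essential. The same comparison gives
\begin{align*}
\max\{U(B-0),U(B-2)\}&\le q(O)+\mu+\alpha+\beta+\max\{\kappa,r\}=W-\varepsilon,\\
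U(B-1)&\le\max\{W-\varepsilon,\ W-\mu\}=W-\varepsilon,\\
U(B\setminus\{0,1\})&=q(O)+\beta+r\le W-2\varepsilon.
\end{align*}
Thus $m_0,m_1,m_2\ge\varepsilon$ and $m_{\{0,1\}}\ge2\varepsilon$. On the other hand, $U(\{1,3\})=U(\{0\})=W-\varepsilon$, so $m_{\{0,2\}}\le\varepsilon$ and $m_{\{1,2\}}\le\varepsilon$.

It follows that the core consists of the nonnegative vectors with total $W$ that vanish outside $\{s,0,1,2\}$ and satisfy
\[
x_0+x_2\le\varepsilon,\qquad x_1+x_2\le\varepsilon.
\]
Indeed, these two constraints are necessary. For a nonempty $T\subseteq\{0,1,2\}$, they imply $x(T)\le2\varepsilon\le m_T$ if $T$ contains both 0 and 1, and $x(T)\le\varepsilon\le m_T$ otherwise.

Since $W\ge\mu+2r\ge3\varepsilon$, the seller's payoff is a largest coordinate of every core vector. An LDV minimises the largest coordinate, so it must maximise $x_0+x_1+x_2$. This forces $(x_0,x_1,x_2)=(\varepsilon,\varepsilon,0)$, and then the $|N|-3$ smallest payoffs sum to zero. They have a positive sum at the core vector with $x_0=x_1=x_2=\varepsilon/2$. Hence no core vector is Lorenz dominant.
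\end{proof}

\end{document}
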